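\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{The egalitarian allocation in profit sharing graphs:\\ a short proof of smallest deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Once the winning bids of a combinatorial exchange are fixed, the profit of each trade has to be divided among its parties. Heller and Krumke model these divisions as the maximum flows of a profit sharing graph. We give a short, self-contained proof of their theorem that the egalitarian allocation of the associated game is induced by an almost equal maximum flow with the smallest deviation value. The proof uses neither convexity of the game nor the max-flow min-cut theorem. An example shows that other payments can have the same deviation, so the theorem cannot be read as a uniqueness statement. We also recover the strongly polynomial computability of the egalitarian allocation for these games.
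\end{abstract}

\section{Introduction}
The winning bids of a combinatorial exchange determine a set of trades, each with a nonnegative profit. They also define a cooperative game, in which a coalition is worth the profit of the trades among its members. The \emph{egalitarian allocation} (EA) of Dutta and Ray~\cite{DR} divides the total as evenly as the claims of the coalitions permit. The main theorem of Heller and Krumke~\cite{HK} says that the EA of this game is induced by a maximum flow in their \emph{profit sharing graph}, and that no maximum flow has a smaller gap between its largest and smallest payment. They start from the fact that the EA is lexicographically maximal in the core (cf.~\cite{GHK}) and go through a case analysis on sequences of shifts between core vectors.

The shortest other derivation we know of passes through convex games. In such a game, every upper level set of the EA receives exactly its value, and hence the EA Lorenz dominates all other core vectors (cf.~\cite{DR}; see~\cite{Fuj,FM} for base polyhedra and~\cite{Meg} for flows). This route has three parts. One checks that the game is convex. One obtains the property of the level sets, by a recursion over reduced games or by uncrossing tight coalitions. Finally, a max-flow min-cut argument shows that core vectors are induced by flows.

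In this paper we do without all three parts, by starting from a flow instead of a core vector. We take a maximum flow in which each trade pays only its poorest parties. Its upper level sets visibly receive exactly their value. This compares its payment with \emph{every} core vector, whether induced by a flow or not, and so identifies the EA and bounds the gap in one step. Such flows are not new. They are the balanced assignments of Hajek~\cite{Haj90}, who obtains them by convex minimization, and their level sets form the density decomposition of a graph (cf.~\cite{DCS,CHR}). Our contribution is the short deduction of the theorem from them, together with a direct verification of the recursive definition of Dutta and Ray for these games.

Section~2 collects the definitions. Section~3 proves the theorem and then treats ties, the recursive definition and the computation of the EA. Section~4 is a brief outlook.

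\section{Preliminaries}
Throughout, $N$ is a set of $n\geq 1$ players. For $x\in\R^N$ and $S\subseteq N$ we write $x(S)=\sum_{i\in S}x_i$, and $x|_S$ for the restriction of $x$ to $S$.

\subsection{Game Theory}\label{sec:games}
The \emph{core} of a game $v\colon 2^N\to\R_{\geq0}$ with $v(\emptyset)=0$ consists of the vectors $x$ with $x(N)=v(N)$ and $x(S)\geq v(S)$ for all $S\subseteq N$. We compare vectors \emph{lexicographically} after sorting their entries in increasing order. As in~\cite{HK}, we work with the description of the EA as the lexicographically maximal vector in the core. Its existence and uniqueness are not assumed.

The original definition in~\cite{DR} is recursive (cf.~\cite[Section~2.1]{Ots}). Of two vectors with the same total, $y$ \emph{Lorenz dominates} $x$ if, for every $k$, the sum of the $k$ largest entries is at most as large in $y$ as in $x$, and for some $k$ it is smaller. The \emph{Lorenz core} $L(S)$ consists of the unblocked vectors $x\in\R^S$ with $x(S)=v(S)$, and $EL(S)$ is the set of its members that no other member Lorenz dominates. Here a nonempty $T\subsetneq S$ \emph{blocks} $x$ if some $y\in EL(T)$ satisfies $y\geq x|_T$ and $y\neq x|_T$. Dutta and Ray call the members of $EL(N)$ egalitarian. Theorem~\ref{thm:DR} shows that the two descriptions agree for the games considered here.

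\subsection{Almost Equal Flows}
The \emph{Almost Equal Maximum Flow Problem} asks for a largest $s$-$t$-flow whose values on a given \emph{homologous} edge set differ by at most a \emph{deviation value}~$\delta$ (cf.~\cite{HHK}). For us, this set consists of the edges entering~$t$. Since the whole profit must be paid out, the \emph{smallest deviation value} is the least $\delta$ for which the constraint does not lower the maximum flow value. In other words, it is the minimum of $\max x-\min x$ over all maximum flows, where $x$ lists the flow values on the edges entering~$t$.

\section{Application to Flow Games}
We recall the model of~\cite{HK}. The players are the contracts, and an optimal flow $f^*$ in the exchange graph is fixed. A \emph{trade} $e$ is an edge between two time point nodes of that graph. With unit profit $c(e)$, it earns $w_e=c(e)f^*(e)\geq0$. Its set $P_e$ of \emph{parties} consists of the contracts to which the two nodes belong. The game is
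\[
v(S)=\sum_{e:\,P_e\subseteq S}w_e .
\]

In the profit sharing graph, the source $s$ is joined to a node $p_e$ for each trade~$e$ by an edge of capacity~$w_e$. From $p_e$, flow passes through a time point node to a party of~$e$, and from there to the sink~$t$. The only other bound on this path is $u\cdot c(e)$, where $u$ is the capacity of the edge between the time point node and its contract in the exchange graph. It is redundant, because $u\geq f^*(e)$. We therefore suppress the time point nodes and regard all edges not leaving $s$ as uncapacitated.

A maximum flow is thus a choice of shares $f_{e,i}\geq0$, $i\in P_e$, with $\sum_{i\in P_e} f_{e,i}=w_e$ for each trade~$e$. It \emph{induces} the payment $x_i=\sum_{e:\,i\in P_e} f_{e,i}$, which is the flow on the edge $(i,t)$.

\begin{lemma}[Core Elements]\label{lem:core}
Every maximum flow induces a core vector.
\end{lemma}
\begin{proof}
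A coalition $S$ receives all of $w_e$ whenever $P_e\subseteq S$, and the total paid is $v(N)$.
\end{proof}

A maximum flow $f$ with payment $a$ is \emph{balanced} if $f_{e,i}>0$ implies $a_i\leq a_j$ for all $j\in P_e$. A \emph{top set} of $a$ is a set of the form $\{i: a_i>\lambda\}$ or $\{i:a_i\geq\lambda\}$. The next lemma is known from load balancing and density decompositions (cf.~\cite{Haj90,DCS,CHR}).

\begin{lemma}[Balanced Flows]\label{lem:bal}
A balanced flow exists. The payment $a$ of any balanced flow satisfies $a(S)=v(S)$ for each of its top sets~$S$.
\end{lemma}
\begin{proof}
The maximum flows form a nonempty compact set, so one of them minimizes $\sum_i a_i^2$. It is balanced: if $f_{e,i}>0$ and $a_i>a_j$ for some $j\in P_e$, then moving a small $\varepsilon>0$ from $f_{e,i}$ to $f_{e,j}$ lowers the sum by $2\varepsilon(a_i-a_j-\varepsilon)>0$.

In a balanced flow, a trade that pays anything to a member of a top set $S$ has all its parties in~$S$. Hence $a(S)=v(S)$.
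\end{proof}

This is all that the theorem of Heller and Krumke requires.

\begin{theorem}[Smallest Deviation]\label{thm:main}
The payment $a$ of any balanced flow in the profit sharing graph is the EA, that is, the unique lexicographically maximal core vector. Every core vector $x$ satisfies
\[
\min x\leq\min a\qquad\text{and}\qquad\max a\leq\max x .
\]
Consequently, the EA is induced by an almost equal maximum flow with the smallest deviation value.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:core}, $a$ lies in the core. Let $x\neq a$ be another core vector. By Lemma~\ref{lem:bal},
\begin{equation}\label{eq:top}
x(S)\geq v(S)=a(S)\qquad\text{for every top set $S$ of $a$.}
\end{equation}
Taking $S=\{i:a_i=\max a\}$ gives $\max x\geq\max a$.

Now let $\lambda=\min\{a_i:x_i\neq a_i\}$ and $B=\{i:a_i\leq\lambda\}$. Since $x(N)=a(N)$, applying \eqref{eq:top} to $N\setminus B$ gives $x(B)\leq a(B)$. The two vectors differ on $B$, so $x_i<a_i=\lambda$ for some~$i$. Thus $x$ has all the entries of $a$ that lie below~$\lambda$, and at least one further entry below~$\lambda$. Hence $x$ is lexicographically smaller than~$a$, and in particular $\min x\leq\min a$.

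The last claim follows because a balanced flow exists and every maximum flow induces a core vector.
\end{proof}

From now on, $f$ is a balanced flow and $a$ is its payment. By Theorem~\ref{thm:main}, a maximum flow has the smallest deviation value exactly when all its payments lie in $[\min a,\max a]$. Although~\cite{HK} speaks of ``the'' flow with the smallest deviation value, this condition does not determine the payment. Take five contracts on a path, alternately selling and buying, and let the four trades have profits $6,2,2,1$. The shares $(3,3),(0,2),(0,2),(0,1)$ are balanced, so the EA is $(3,3,2,2,1)$. Splitting the third trade as $(1,1)$ instead gives $(3,3,3,1,1)$, which also has deviation~$2$. So the stronger reading, that every flow of smallest deviation induces the EA, is false.

\medskip
The link between the lexicographic description and the recursive definition is quoted from the literature in~\cite{HK}. To leave nothing to a citation, we prove it as well. For nonempty $T\subseteq N$, let $a^T$ be the payment of a balanced flow for the players in $T$ and the trades with $P_e\subseteq T$. We use a monotonicity property that is familiar both for balanced loads and for the EA (cf.~\cite{Haj90,Haj96,Dut}).

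\begin{lemma}[Monotonicity]\label{lem:mon}
We have $a^T\leq a|_T$, with equality if $T$ is a top set of~$a$.
\end{lemma}
\begin{proof}
Put $b=a^T$ and $U=\{i\in T:b_i>a_i\}$. Suppose that a trade $e$ pays something to $i\in U$ in the balanced flow for~$T$. Every $j\in P_e\setminus U$ then has $a_j\geq b_j\geq b_i>a_i$, so $f_{e,j}=0$. Thus $f$ pays all of $w_e$ to~$U$. Summing over these trades gives $a(U)\geq b(U)$, which forces $U=\emptyset$. For a top set, equality follows from $a(T)=v(T)=b(T)$.
\end{proof}

\begin{theorem}[Recursive Definition]\label{thm:DR}
For the game of a profit sharing graph, $EL(N)=\{a\}$.
\end{theorem}
\begin{proof}
By induction on $n$, we have $EL(T)=\{a^T\}$ for all nonempty $T\subsetneq N$. Lemma~\ref{lem:mon} then gives $a\in L(N)$. Let $x\in L(N)$ with $x\neq a$. It suffices to show that $x$ does not Lorenz dominate~$a$, and that some member of $L(N)$ Lorenz dominates~$x$.

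Let $\lambda=\max\{a_i:x_i\neq a_i\}$ and $S=\{i:a_i\geq\lambda\}$. If $x|_S\leq a|_S=a^S$, then either $S$ blocks $x$, or $S=N$ and $x(N)<v(N)$. Hence $x_i>a_i=\lambda$ for some~$i$. The set $\{k:a_k>\lambda\}\cup\{i\}$ carries the largest entries of~$a$, and $x$ has a larger sum on it than~$a$. So $x$ does not Lorenz dominate~$a$.

Since the totals agree, some $j$ has $x_j<a_j\leq\lambda$. Move a small positive amount from $x_i$ to $x_j$, so that the resulting vector $y$ still has $y_j<\lambda<y_i$. This transfer from a richer to a poorer player makes $y$ Lorenz dominate~$x$. A coalition $T$ containing $i$ cannot block $y$, because $y_i>a_i\geq a^T_i$. On any other coalition we have $y\geq x$, so if it blocked $y$ it would block~$x$. Thus $y\in L(N)$.
\end{proof}

In view of the example, minimizing the deviation once need not produce the EA. The algorithmic conclusion of~\cite{HK} holds nonetheless. The following procedure is the decomposition method of Fujishige (cf.~\cite{Fuj,FM}, and~\cite{GGT} for parametric flows). It is the only place where we use cuts.

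\begin{lemma}[Running Time]
The EA of the game of a profit sharing graph can be found with at most $2n-1$ maximum flow computations, and hence in strongly polynomial time.
\end{lemma}
\begin{proof}
For $\lambda\geq0$ let $U_\lambda=\{i:a_i>\lambda\}$, and give each edge $(i,t)$ capacity~$\lambda$. The cheapest cut whose source side contains exactly the players in $S$ has capacity $v(N)-(v(S)-\lambda|S|)$. Moreover,
\[
v(S)-\lambda|S|\leq\sum_{i\in S}(a_i-\lambda)\leq\sum_{i\in U_\lambda}(a_i-\lambda).
\]
Equality throughout holds for $S=U_\lambda$ by Lemma~\ref{lem:bal}, and it requires $S\supseteq U_\lambda$. So $U_\lambda$ is the set of players in the smallest source side of a minimum cut, which one maximum flow computation finds.

Given top sets $A\subsetneq B$, initially $\emptyset$ and $N$, compute $U_\lambda$ for $\lambda=(v(B)-v(A))/|B\setminus A|$. This $\lambda$ is the mean of $a$ on $B\setminus A$, so $A\subseteq U_\lambda\subsetneq B$. If $U_\lambda=A$, then $a$ equals $\lambda$ on $B\setminus A$. Otherwise, recurse on the pairs $(A,U_\lambda)$ and $(U_\lambda,B)$. The sets $B\setminus A$ at the leaves of this binary recursion partition~$N$, so there are at most $2n-1$ calls.
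\end{proof}

\section{Outlook}
The theorem of Heller and Krumke rests on one observation: if each trade pays only its poorest parties, then every top set receives exactly its value. The proofs never use that a trade has just two parties, so they apply unchanged to arbitrary nonempty sets~$P_e$. They do use that profits are nonnegative and may be divided freely among the parties. With binding limits on the shares, the EA need not be induced by a flow at all.

\end{document}
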